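\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\title{Optimal Coding for the Erasure Channel when the Alphabet Size Is Not a Prime Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long block codes with $q^K$ codewords are studied over a memoryless erasure channel with a fixed alphabet size $q\geq3$ and erasure probability $\pi$. The normalized rate is written as $(1-\pi)/(1-\pi+\beta\pi)$, so that $\beta$ runs from $1$ at capacity to $q$ at the critical rate. For $q-1<\beta<q$, it is proved that random codes attain the minimum error probability up to a factor $1+o(1)$ if and only if $q$ is not a prime power. For prime powers, linear random codes are better at these rates by a factor of more than $(q-2)/2$. The dependence on the arithmetic of $q$ persists at higher rates. If $q$ is not a prime power and $1<\beta<q$, the error probability of every code is asymptotically at least $\beta^2/(32q)$ times the \textit{Maximum Distance Separable} (MDS) bound. For prime powers and $2\leq\beta\leq q/2$, the optimal ratio is at most $6$. The order $1+\beta^2/q$ is attained for suitable products of two prime powers.
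\end{abstract}

\section{Introduction}
Fashandi, Oveis Gharan and Khandani~\cite{FOK} showed that an MDS code minimizes the error probability over any erasure channel. They also showed that, above the critical rate of the memoryless channel, random codes and linear random codes come within a polynomial factor of the MDS error probability. Over a fixed alphabet, however, there are no long MDS codes of rate bounded away from $0$ and $1$. This leaves open which codes are best, and whether it matters that the alphabet can be made into a field.

The random coding exponent of the erasure channel goes back to Elias~\cite{Elias}. The MDS error probability is a lower bound even where no MDS code exists, and it is an instance of the meta-converse~\cite{PPV,VGV}. Altu\u{g} and Wagner~\cite{AW} determine the optimal error probability of symmetric channels above the critical rate up to a constant factor. They point out the problem of making the ratio of the two bounds tend to one. The performance of random codes is known exactly~\cite{Honda,Chan}, and bounds for linear codes appear in~\cite{Didier,LPC}. None of the converse bounds above is sensitive to the factorization of $q$.

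Matroids have been attached to nonlinear codes under exact combinatorial assumptions. An example is the class of almost affine codes, in which the size of every projection is a power of $q$~\cite{SA,Matus}. For linear codes, the characteristic polynomial of the matroid counts codewords, by the critical theorem of Crapo and Rota~\cite{CR}. We use a probabilistic form of this count, together with the Growth Rate Theorem of Geelen, Kabell, Kung and Whittle~\cite{GK,GKW}.

Here, $q\geq3$ is fixed, the block length tends to infinity, and $\beta$ is the rate parameter of the abstract. Suppose that $q$ is not a prime power. Theorem~I shows that random codes are optimal up to a factor $1+o(1)$ for $q-1<\beta<q$. This gives the exact asymptotics of the optimal error probability on an interval of rates. For all $1<\beta<q$, it gives the same conclusion among codes that attain the optimal exponent on the channel for which their rate is critical. Theorem~II makes no assumption on the code, and shows that the MDS bound is asymptotically exceeded by a factor of at least $\beta^2/(32q)$ for $1<\beta<q$. Theorem~III shows that these conclusions do not extend to prime powers, and that the order of this factor is attained. Thus, just above the critical rate, nothing improves on random codes for $q=255$, while linear codes improve on them more than $127$-fold for $q=256$.

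The proof examines the short lists of codewords that remain possible when about $K$ symbols have been received. If two such codewords can agree in at most a fraction $p^*$ of the other positions, we show that $1/p^*$ must be an integer. When this integer is $q$, the lists carry matroids. If $q$ is not a prime power, these matroids are too sparse to help the decoder.

Section~\ref{s:model} describes the model, and section~\ref{s:lists} analyzes the lists. Theorems~I, II and~III are proved in sections~\ref{s:opt}, \ref{s:high} and~\ref{s:lin}, respectively. Section~\ref{s:concl} states what remains open.

\section{Erasure Channel Model}
\label{s:model}
The alphabet $\mathcal X$ has $q\geq3$ letters, and symbols are erased independently with probability $\pi\in(0,1)$. An $[N,K]$ code consists of $q^K$ equiprobable codewords in $\mathcal X^N$. Codewords of different messages are counted as different even if they coincide. Let $P_E$ be the maximum likelihood error probability, and let $P_E^*$ be its minimum over all $[N,K]$ codes. We assume that $K/N\to r\in(0,1)$ and put
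\[
\beta=\frac{(1-r)(1-\pi)}{r\pi}.
\]
The rate lies strictly between the critical rate and the capacity when $1<\beta<q$. This is assumed throughout.

Let $x$ be the transmitted codeword, and reveal its positions in a uniformly random order. The \textit{data at level} $t$ are the first $K+t$ positions and the symbols of $x$ in them. The \textit{list} $Z_t$ is the set of codewords consistent with these data. Given the data, $x$ is uniform on $Z_t$. Put $L_t=|Z_t|$ and $P_i=\binom Ni(1-\pi)^i\pi^{N-i}$. Then
\begin{equation}
P_E=\sum_tP_{K+t}\,\epsilon_t,\qquad \epsilon_t=1-\EE[1/L_t].
\label{e:PE}
\end{equation}
For fixed $t$ we have $P_{K+t}/P_K\to\beta^t$. Log-concavity gives $P_{K+t}/P_K\leq(P_{K+1}/P_K)^t$ for all $t$. Hence, limits can be taken term by term in~\eqref{e:PE} whenever $\epsilon_t=O(\gamma^{-t})$ uniformly for $t\geq0$, with $\gamma>\beta$.

Since $q^K\EE[1/L_t]$ is the expected number of different projections of the codewords on the revealed positions,
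\begin{equation}
\EE[1/L_t]\leq q^t.
\label{e:bins}
\end{equation}
This gives the MDS bound of~\cite{FOK}:
\begin{equation}
P_E\geq P_E^{MDS}=\sum_{t<0}P_{K+t}(1-q^t),\qquad
\frac1{2\beta}\leq\lim\frac{P_E^{MDS}}{P_K}\leq\frac1{\beta-1}.
\label{e:MDS}
\end{equation}
In a random code, all symbols are independent and uniform. The average of $\epsilon_t$ is then $1-q^t\big(1-(1-q^{-K-t})^{q^K}\big)\leq q^{-t}$. Therefore, the average error probability satisfies
\begin{equation}
\frac{P_E^{rand}}{P_K}\to\Gamma=\sum_{t=-\infty}^{\infty}\beta^t\Big[1-q^t\big(1-e^{-q^{-t}}\big)\Big].
\label{e:rand}
\end{equation}

\section{Structure of the Decoding Lists}
\label{s:lists}
In the converse proofs, a sequence of codes is fixed, and limits in $N$ are taken along a fixed nonprincipal ultrafilter. A lower bound that holds for every ultrafilter holds for the lower limit. A sequence of events holds \textit{with high probability} (w.h.p.) if its probability tends to $1$, and \textit{with positive probability} if the limit is positive.

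There is nothing to prove if $P_E/P_K\to\infty$, so we assume that this ratio has a finite limit. By~\eqref{e:PE}, there is a constant $C$ such that
\begin{equation}
\lim\PP\{L_t\geq2\}\leq C\beta^{-t}\quad\mbox{for all }t.
\label{e:tail}
\end{equation}

\subsection{Limit Families}
Let $\omega_0=\lfloor N^{1/3}\rfloor$, and let $J$ be the set of positions not revealed at level $-\omega_0$. From that level on, we draw the positions independently and uniformly from $J$. Up to any fixed level, this changes probabilities by $o(1)$, and~\eqref{e:bins} remains valid.

Revealing $s$ symbols splits a list into at most $q^s$ lists, so $\EE[L_{t-s}/L_t]\leq q^s$. Hence, $\PP\{L_t>\ell\}\leq\PP\{L_{t+s}\geq2\}+q^s/\ell$. Take $q^s$ of order $\sqrt\ell$ and use~\eqref{e:tail}. It follows that each $L_t$ has a limit law with a finite moment of order $\alpha=\frac14\log_q\beta$. In the same way,
\begin{equation}
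\lim\PP\{L_{t-s}>\Lambda q^s\}\leq\lim\PP\{L_t>\sqrt\Lambda\}+1/\sqrt\Lambda,
\label{e:growth}
\end{equation}
which tends to $0$ as $\Lambda\to\infty$, uniformly in $s$. Also, for any property of a codeword that is determined by the data at level $t$,
\begin{equation}
\PP\{\mbox{some member of $Z_t$ has it}\}\leq\ell\,\PP\{x\mbox{ has it}\}+\PP\{L_t>\ell\}.
\label{e:root}
\end{equation}

\textbf{Definition I.} A \textit{depth} is an integer sequence $\omega\leq\omega_0$ that tends to infinity. A \textit{part} is a set $\Omega\subseteq Z_{-\omega}$, determined by the data at level $-\omega$ for some depth $\omega$, whose \textit{mass} $\lim\PP\{x\in\Omega\}$ is positive.

The \textit{whole code} means the part $Z_{-\omega_0}$. For a depth $\omega'\leq\omega$, we identify $\Omega$ with $\Omega\cap Z_{-\omega'}$. Thus, finitely many parts have a common depth, which can be decreased at will. We use the usual diagonal principle: if $\lim\PP\{\mathcal A_s\}\to a$ as $s\to\infty$, then $\lim\PP\{\mathcal A_\omega\}=a$ for every sufficiently slow depth $\omega$.

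We regard a codeword $y$ as the random variable $y_i$, with $i$ uniform on $J$. The \textit{type} of a tuple of codewords is their joint law. When finitely many parts are under discussion, each codeword is labeled by the parts that contain it.

\textbf{Definition II.} A finite tuple of labeled $\mathcal X$-valued random variables is a \textit{limit family} if the following holds. For every neighborhood of its law there is a $t$ such that, with positive probability, $Z_t$ contains a tuple with the same labels and with type in that neighborhood. Repetitions are allowed. A countable family is a limit family if all of its finite subfamilies are.

The \textit{agreement} $p(S)$ of a finite nonempty family $S$ is the probability that all of its members are equal. Two members are \textit{distinct} if their agreement is less than $1$. A member is \textit{in} $\Omega$ if it carries the label $\Omega$.

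Limit families are closed under taking subfamilies and limits in distribution. Compactness of the set of laws on $\mathcal X^m$ gives the following fact.

\begin{itemize}
\item[$(*)$] For fixed $t$, $m$ and $\delta>0$, w.h.p.\ the type of every $m$-tuple in $Z_t$ is within $\delta$ of the law of a limit family with the same labels.
\end{itemize}

\textbf{Proposition I.} For fixed $t$ and $\delta>0$, w.h.p.\ any two different codewords in $Z_t$ have agreement at most $1/\beta+\delta$. Every limit family $S$ with $m$ members has $p(S)\geq q^{1-m}$.

\textbf{Proof.} Suppose that the first claim fails. By~\eqref{e:root}, with positive probability $Z_t$ contains a codeword $y\neq x$ with $p(x,y)>1/\beta+\delta$. It stays in the list for $s$ more levels with probability at least $(1/\beta+\delta)^s$. For large $s$, this contradicts~\eqref{e:tail}.

Next, consider $m$-tuples that start with $x$ and have agreement at most $q^{1-m}-\delta$. If $L_{t-s}\leq\Lambda q^s$, the conditional expectation of their number in $Z_t$ is at most $(\Lambda q^s)^{m-1}(q^{1-m}-\delta)^s$. This tends to $0$ as $s\to\infty$. The second claim now follows from~\eqref{e:growth} and~\eqref{e:root}.~$\blacksquare$

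For a part $\Omega$, let $p^*(\Omega)$ be the largest agreement of two distinct members in $\Omega$ of any limit family. Such pairs exist, since $\PP\{Z_t\cap\Omega=\{x\}\}\leq\EE[1/L_t]\leq q^t$ is less than the mass of $\Omega$ when $t$ is sufficiently negative. By Proposition~I,
\[
1/q\leq p^*(\Omega)\leq1/\beta<1.
\]

\subsection{Copies of a Codeword}
For random probability vectors $U,V$ on $\mathcal X$, put $\langle U,V\rangle=\EE\sum_aU(a)V(a)$. A random symbol $Y$ is identified with the point mass at $Y$. Thus, $\langle X,Y\rangle=p(X,Y)$, and $\EE[Y|\mathcal B]$ is the conditional law of $Y$ given $\mathcal B$.

\textbf{Definition III.} A \textit{center} of $\Omega$ is the weak limit, for this inner product, of a sequence of distinct members in $\Omega$ of a limit family. A finite nonempty family $S$ \textit{forces} $Y$ if $p(S,Y)=p(S)$.

Every infinite sequence of distinct members in $\Omega$ has a subsequence that converges to a center. Taking two successive limits in $\langle Y_j,Y_l\rangle\leq p^*(\Omega)$ shows that every center $U$ satisfies
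\begin{equation}
\|U\|^2\leq p^*(\Omega).
\label{e:plotkin}
\end{equation}
This is Plotkin's averaging argument~\cite{Plotkin}.

A \textit{sample} of $U$ is a new variable whose conditional law, given the entire existing family, is $U$. Adjoining a sample, labeled $\Omega$, gives a limit family again. Indeed, if $Y_j\to U$ weakly, then the law of $(S,Y_j)$ converges to the joint law of $S$ and the sample, for each finite $S$. Repeating this, we can adjoin infinitely many conditionally independent samples, and these determine $U$.

\textbf{Proposition II.} Let $(\mathcal B,Y,\mathcal T)$ be a limit family, where $\mathcal B$ is nonempty and no finite subfamily of $\mathcal B$ forces $Y$. Then there is a limit family $(\mathcal B,(Y^l,\mathcal T^l)_{l\geq1})$ in which the $Y^l$ are distinct and each $(\mathcal B,Y^l,\mathcal T^l)$ has the law and the labels of $(\mathcal B,Y,\mathcal T)$. Consequently, if $Y$ is in $\Omega$, then
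\begin{equation}
\big\|\EE[Y|\mathcal B]\big\|^2\leq p^*(\Omega).
\label{e:key}
\end{equation}

\textbf{Proof.} By compactness, it suffices to produce any fixed number $j$ of copies when $\mathcal B$ and $\mathcal T$ are finite. Let $O$ be a small neighborhood of the law of $(\mathcal B,Y,\mathcal T)$. By~\eqref{e:root}, there is a $t$ such that, with positive probability, $Z_t$ contains a correctly labeled tuple $(S,y,T)$ with type in $O$ and $x\in S$. Since $\mathcal B$ does not force $Y$, the conditional probability that $S$ is constant at the next position, while $y$ differs from it, is bounded away from $0$.

Let $\omega$ be the depth of the labels. Consider the $n=\omega+t+1$ positions drawn between levels $-\omega$ and $t+1$. Call an index $h\leq n$ \textit{good} for a tuple $S$ in $Z_{t+1}$ if $Z_{-\omega}$ contains $y$ and $T$ such that:
\begin{enumerate}
\item $(S,y,T)$ is correctly labeled and has type in $O$;
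\item $y$ and all of $T$ agree with $x$ at every draw other than the $h$'th;
\item $y$ disagrees with $x$ at the $h$'th draw.
\end{enumerate}
We have shown that, for some $\ell$, with positive probability $L_{t+1}\leq\ell$ and the index $n$ is good for some $S$. The draws are exchangeable and $Z_{t+1}$ does not depend on their order, so this probability is the same for every index.

There are at most $\ell^{|\mathcal B|}$ tuples $S$. Hence, for some $c>0$, with positive probability a single $S$ has at least $cn$ good indices. By exchangeability again, with positive probability the last $j$ indices are all good for a single $S$. The corresponding $y$ and $T$ lie in $Z_{t+1-j}$. The $j$ codewords $y$ are different, because they disagree with $x$ at different draws. Now apply $(*)$ and shrink $O$. The copies remain distinct by Proposition~I.

Finally, a weak limit point $V$ of the $Y^l$ is a center with $\EE[V|\mathcal B]=\EE[Y|\mathcal B]$. Thus,~\eqref{e:key} follows from~\eqref{e:plotkin}.~$\blacksquare$

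We note one consequence. Let $X$ be in $\Omega$, and let $U$ be a center of any part. Since $\langle X,U\rangle\leq1/\beta<1$, the support of $U$ contains a symbol other than $X$ with positive probability. Hence, no finite set of samples of $U$ forces $X$, and
\begin{equation}
\big\|\EE[X|U]\big\|^2\leq p^*(\Omega).
\label{e:back}
\end{equation}

\subsection{The Largest Agreement}
A center $U$ of $\Omega$ is \textit{attached} to a member $X$ in $\Omega$ if $\langle X,U\rangle=p^*(\Omega)$.

\textbf{Proposition III.} For every part $\Omega$, we have $p^*(\Omega)=1/k$ for an integer $k$ with $\beta\leq k\leq q$. A center attached to $X$ is almost surely the uniform distribution on a set of $k$ symbols that contains $X$.

\textbf{Proof.} Write $p^*=p^*(\Omega)$. Attached centers exist: take $p(X,Y)=p^*$ and copy $Y$ over $\mathcal B=\{X\}$.

\textit{Step 1: few centers are attached to one member.} Let $U$ be attached to $X$. Then $\langle\EE[X|U],U\rangle=p^*$. By~\eqref{e:plotkin} and~\eqref{e:back}, equality holds in the Cauchy--Schwarz inequality, so
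\begin{equation}
U=\EE[X|U],\qquad\|U\|^2=p^*.
\label{e:self}
\end{equation}
Let $U'$ also be attached to $X$. Suppose that, with positive probability, the two supports share a symbol other than $X$. Then no finite set of samples of $U$ and $U'$ forces $X$, and the same argument gives $U=\EE[X|U,U']=U'$. Thus, the supports of different attached centers are disjoint outside $X$. Each has expected mass $1-p^*$ there. So there are at most $b=\lfloor q/(1-p^*)\rfloor$ of them.

\textit{Step 2: the same holds in the code.} An \textit{$n$-clique} is a set of $n$ codewords of $\Omega$ whose pairwise agreements are within $1/n$ of $p^*$. Its \textit{mean} is the average of their point masses. The mean of any $j$ of its members is within $\sqrt{5/j}$ of the mean of the clique, as one sees by expanding the squared distance.

Fix $\eta>0$. We claim that for all large $n$ and every $t$, w.h.p.\ no codeword lies in $b+1$ $n$-cliques of $Z_t$ whose means are pairwise at least $\eta$ apart. Otherwise, apply $(*)$, list the common codeword first in each clique, and take a limit in distribution as $n\to\infty$. This gives $b+1$ infinite sequences with a common first member, each having all pairwise agreements equal to $p^*$. In each sequence, the means converge in norm, and the differences between the members and this limit are orthogonal. So the limit is a center attached to the first member. These $b+1$ centers are at least $\eta$ apart, contrary to Step~1.

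Fix such an $n\geq1/\eta$. By the diagonal principle, we can decrease the depth $\omega$ of $\Omega$ so that, w.h.p., the claim holds in $\Omega$ itself and different codewords of $\Omega$ have agreement at most $p^*+\eta$. When these two properties hold and $x\in\Omega$, choose a maximal $\eta$-separated sequence of means of $n$-cliques of $\Omega$ containing $x$. It has at most $b$ terms. We choose it as a function of $x$ and the data at level $-\omega$, so it does not depend on the later draws.

\textit{Step 3: a clique in a list is nearly flat.} Fix $\sigma>0$, and let $\eta$ be small in terms of $\sigma$, $\alpha$ and $p^*$. Fix an index at most $b$, and let $U$ be the mean with that index, when it exists. Define
\[
G=\{y\in\Omega:\langle y,U\rangle\geq p^*-2\eta\},\qquad m_t=|G\cap Z_t|.
\]
Note that $x\in G$. For $i\in J$, let $u(i)$ be the mass that $U$ gives to $x_i$ at position $i$. Let $u_t(i)$ be the fraction of $G\cap Z_t$ that agrees with $x$ at $i$. If the next draw is $i$, then $m_{t+1}=m_tu_t(i)$.

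The mean of $G\cap Z_t$ has squared norm at most $p^*+\eta+1/m_t$. Its inner product with $U$ is at least $p^*-2\eta$, and $\|U\|^2\leq p^*+2\eta$. Therefore,
\begin{equation}
\avg_J(u_t-u)^2\leq7\eta+1/m_t.
\label{e:close}
\end{equation}

Let $\mathcal E$ be the event that $U$ exists and $\avg_J(u-p^*)^2\geq\sigma^2$. Put $c=\sigma^2/6$. Since $|\avg_Ju-p^*|\leq2\eta$, on $\mathcal E$ the positive and negative parts of $u-p^*$ both have average at least $2c$. So the sets $H_\pm=\{i:\pm(u(i)-p^*)\geq c\}$ both have density at least $c$ in $J$. Put
\[
\Delta_t=\avg_{H_+}u_t^\alpha-\avg_{H_-}u_t^\alpha.
\]
We always have $\Delta_t\geq-1$. If $m_t\geq1/\eta$, then~\eqref{e:close} gives
\[
\Delta_t\geq2\alpha c-2(8\eta/c)^{\alpha/2}\geq\alpha c.
\]

Condition on $x$ and the data at level $-\omega$. Then $m_{t+1}$ is a symmetric function of $\omega+t+1$ independent draws. Let $f$ be bounded. By symmetry, the covariance of $f(m_{t+1})$ with the indicator that the last draw lies in $H_\pm$ equals its covariance with the fraction of all draws that lie in $H_\pm$. This is $O(\omega^{-1/2})$. Hence, $m_{t+1}$ has asymptotically the same law whether the last draw is conditioned to lie in $H_+$ or in $H_-$.

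Write $\overline\EE$ for expectation under the limit laws. Take $f(m)=\min\{m^\alpha,\ell\}$, and let $N\to\infty$ and then $\ell\to\infty$. Since $m_t\leq L_t$ and $\overline\EE L_t^\alpha<\infty$, we obtain $\overline\EE[1_{\mathcal E}m_t^\alpha\Delta_t]=0$. The two lower bounds on $\Delta_t$ now give
\[
g_t:=\overline\EE\big[1_{\mathcal E}\,m_t^\alpha\,1\{m_t\geq2\}\big]\leq\eta^{-\alpha}\Big(1+\frac1{\alpha c}\Big)\quad\mbox{for all }t.
\]
On the other hand, if $m_t\geq2$, then $\avg_Ju_t\leq\kappa:=(1+p^*+\eta)/2<1$. Jensen's inequality gives $g_{t+1}\leq\kappa^\alpha g_t$. As $g_t$ stays bounded when $t\to-\infty$, it vanishes for every $t$.

Now, take any $n$-clique of $Z_t$ that contains $x$. W.h.p.\ its mean $V$ is within $\eta$ of one of the chosen means $U$. The clique then lies in the corresponding set $G$, so $m_t\geq2$, and the corresponding event $\mathcal E$ is excluded w.h.p. Consequently, the mass that $V$ gives to the symbol of $x$ is within $\sigma+\eta$ of $p^*$ in $L^2(J)$. By~\eqref{e:root}, w.h.p.\ this holds for every member of every $n$-clique of $Z_t$.

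\textit{Step 4: conclusion.} Let $U$ be attached to $X$. By~\eqref{e:self}, $X$ and $n-1$ samples of $U$ have all pairwise agreements equal to $p^*$. By Step~3, their mean $V_n$ satisfies $\EE(V_n(X)-p^*)^2\leq(\sigma+\eta)^2$ for all large $n$. Let $n\to\infty$, and then let $\sigma,\eta\to0$. We obtain $U(X)=p^*$ almost surely. Since $X$ has conditional law $U$ given $U$, every nonzero value of $U$ equals $p^*$. The claim follows.~$\blacksquare$

\section{Optimality of Random Codes}
\label{s:opt}
\textbf{Theorem I.} Suppose that $q$ is not a prime power.
\begin{enumerate}
\item If $q-1<\beta<q$, then
\[
P_E^*=(1+o(1))P_E^{rand}=(\Gamma+o(1))\binom NK(1-\pi)^K\pi^{N-K}.
\]
\item Suppose that a sequence of codes satisfies $P_E\leq e^{o(N)}P_E^{MDS}$ for one erasure probability $\pi_0$ whose parameter $\beta_0$ lies in $(q-1,q]$. Then $\liminf P_E/P_E^{rand}\geq1$ for every erasure probability with $1<\beta<q$.
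\end{enumerate}

\subsection{Matroids of Lists}
We use the terminology of~\cite{Oxley}. Let $\Omega$ be a part with $p^*(\Omega)=1/q$, and consider a finite limit family of distinct members in $\Omega$. The uniform distribution is the only probability vector with squared norm at most $1/q$. Hence, by~\eqref{e:key}, a member $Y$ is either forced by a subfamily $S$, or is uniform and independent of $S$. Put
\[
\rho(\emptyset)=0,\qquad\rho(S)=1-\log_qp(S).
\]
Adding a member increases $\rho$ by $0$ or $1$. If $S$ forces $Y$, then so does every larger family. Therefore, $\rho$ is the rank function of a simple matroid. An independent set of two or more members consists of independent uniform symbols.

Let $a$ be a uniform symbol independent of the family, and let $A$ be the set of members equal to $a$. Then $\PP\{S\subseteq A\}=q^{-\rho(S)}$. For disjoint sets $D$ and $E$ of members, inclusion--exclusion gives
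\[
0\leq\PP\{D\subseteq A,\ E\cap A=\emptyset\}=\sum_{S\subseteq E}(-1)^{|S|}q^{-\rho(D\cup S)}=q^{-\rho(D\cup E)}\chi(q).
\]
Here, $\chi$ is the characteristic polynomial of the minor obtained by contracting $D$ and restricting to $E$. Thus, our matroid lies in the minor-closed class $\mathcal M_q$ of matroids all of whose minors satisfy $\chi(q)\geq0$.

The Growth Rate Theorem~\cite{GKW} implies that every minor-closed class of matroids has one of the following properties:
\begin{enumerate}
\item for some constant $c$, each simple member of rank $d$ has at most $cd^2$ elements;
\item it contains all $\mathbb F_Q$-representable matroids for some prime power $Q$;
\item it contains all simple matroids of rank $2$.
\end{enumerate}

\textbf{Proposition IV.} Suppose that $q$ is not a prime power, and fix $m\geq2$. A simple matroid in $\mathcal M_q$ with at most $n$ elements has $o(n^m)$ circuits of size $m+1$, uniformly as $n\to\infty$.

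\textbf{Proof.} A line with $q+2$ points has $\chi(q)=-(q-1)<0$. The projective geometry of rank $d$ over $\mathbb F_Q$ has $\chi(q)=\prod_{i=0}^{d-1}(q-Q^i)$. Since $q$ is not a power of $Q$, we can choose $d$ with $Q^{d-2}<q<Q^{d-1}$, and then this product is negative. So $\mathcal M_q$ has the first property above. In particular, lines have at most $b=4c$ points.

Let $m=2$, and suppose that there are $\gamma n^2$ triangles. Repeatedly delete an element that lies in fewer than $\gamma n/2$ triangles. A nonempty matroid remains, and we work in it. For each element $y$, at least $\gamma n/(2b)$ elements $z$ are such that the line $yz$ has a third point.

Let $F$ be a nonempty flat with $|F|\leq\gamma n/(4b)$. By averaging, some $z\notin F$ has this property for at least $\gamma|F|/(4b)$ elements $y\in F$. The corresponding third points are different and lie outside $F$. Hence, the flat spanned by $F$ and $z$ has at least $(1+\gamma/(4b))|F|$ points. Choose $d$ with $(1+\gamma/(4b))^{d-1}>cd^2$. If $\gamma n/(4b)\geq cd^2$, we can start from a point and repeat this step up to rank $d$. This contradicts the quadratic bound.

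For general $m$, suppose that there are $\gamma n^m$ circuits of size $m+1$. Some set of $m-2$ elements lies in at least $\gamma n^2$ of them. After this set is contracted, these circuits become triangles, and each parallel class has at most $cm^2$ elements. The simplification has at least $\gamma n^2/(cm^2)^3$ triangles, which is impossible for large $n$.~$\blacksquare$

\subsection{The Converse Bound}
\textbf{Proposition V.} Suppose that $q$ is not a prime power. If there is a part $\Omega$ of mass $\mu$ with $p^*(\Omega)=1/q$, then for every $t$,
\[
\lim\epsilon_t\geq\mu-q^t\big(1-e^{-\mu q^{-t}}\big).
\]

\textbf{Proof.} List sizes are tight. So by $(*)$, each set $Z_t\cap\Omega$ carries w.h.p.\ a simple matroid in $\mathcal M_q$, whose rank function is obtained by rounding $1-\log_qp(S)$. We first show that w.h.p.\ this matroid has no circuits.

Fix $m\geq2$, and let $f(n)=o(n^m)$ be the bound of Proposition~IV. A circuit of size $m+1$ has agreement $q^{1-m}+o(1)$. Given the data at level $t-s$, the probability that $x$ lies in such a circuit inside $Z_t$ is therefore at most
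\[
(m+1)\frac{f(L_{t-s})}{L_{t-s}}\big(q^{1-m}+o(1)\big)^s.
\]
On the event $L_{t-s}\leq\Lambda q^s$, this tends to $0$ when $N\to\infty$ and then $s\to\infty$. By~\eqref{e:growth} and~\eqref{e:root}, w.h.p.\ there is no circuit of size $m+1$. By tightness, w.h.p.\ there is no circuit at all. This holds at every fixed level.

Take $s>-t$, and put $\theta=q^{-s-t}$ and $L'=|Z_{-s}\cap\Omega|$. The next $s+t$ draws divide $Z_{-s}$ into $1/\theta$ bins. In the limit, the $L'$ codewords of $\Omega$ occupy as many bins as independent uniform words would. The expected number is $g(L')/\theta$, where $g(z)=1-(1-\theta)^z$. Hence,
\begin{eqnarray*}
\mu-\lim\epsilon_t&\leq&\lim\EE\Big[\frac{1\{x\in\Omega\}}{|Z_t\cap\Omega|}\Big]\\
&\stackrel{(a)}{=}&\lim\EE\Big[\frac{g(L')}{\theta L_{-s}}\Big]\ \stackrel{(b)}{\leq}\ q^tg(\mu q^s).
\end{eqnarray*}
Here, $(a)$ holds because $x$ is uniform on $Z_{-s}$. For $(b)$, bound the concave function $g$ by its tangent at $\mu q^s$, whose intercept is nonnegative, and use $\EE[L'/L_{-s}]\to\mu$ and~\eqref{e:bins}. Letting $s\to\infty$ gives the claim.~$\blacksquare$

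\textbf{Proof of Theorem I.} Let $p^*$ be the largest agreement for the whole code. If $p^*<1/(q-1)$, then $p^*=1/q$ by Proposition~III. Proposition~V with $\mu=1$ and Fatou's lemma in~\eqref{e:PE} then give $\lim P_E/P_K\geq\Gamma$. Since $p^*\leq1/\beta$, this and~\eqref{e:rand} prove the first statement.

For the second statement, it suffices to show that $p^*\leq1/\beta_0$. Return to drawing without replacement, and fix a small $\delta>0$. By~\eqref{e:root}, for some $t$, with positive probability $Z_t$ contains a codeword $y\neq x$ that agrees with $x$ in a fraction at least $p^*-\delta$ of the unrevealed positions. It stays in the list for $j=\lfloor\delta N\rfloor$ more levels with probability at least $(p^*-O(\delta))^j$. For the erasure probability $\pi_0$, the term $t+j$ of~\eqref{e:PE} shows that $P_E/P_K$ is at least a constant times $(p^*\beta_0-O(\delta))^j$. By~\eqref{e:MDS} and the hypothesis, $p^*\beta_0\leq1$.~$\blacksquare$

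\textbf{Remark I.} The first statement covers the rates
\[
\frac{1-\pi}{1-\pi+q\pi}<r<\frac{1-\pi}{1-\pi+(q-1)\pi}.
\]
For $q=6$ and $\pi=0.1$, these are $3/5<r<9/14$. The hypothesis of the second statement is exponential optimality in the sense of~\cite{FOK}, required on one channel only.

\section{Distance from the MDS Bound at Higher Rates}
\label{s:high}
\textbf{Theorem II.} If $q$ is not a prime power and $\sqrt q<\beta<q$, then
\[
\liminf\frac{P_E^*}{P_E^{MDS}}\geq1+\frac{\beta(\beta-1)}{32q}.
\]
In particular, the lower limit is at least $\beta^2/(32q)$ for all $1<\beta<q$.

The last claim is trivial for $\beta\leq\sqrt q$, so we assume $\beta>\sqrt q$ in this section. Agreements $1/k$ with $k<q$ can now occur. We show that they cause errors of their own.

\subsection{Decomposition of the Code}
\textbf{Proposition VI.} Up to a set of mass zero, the whole code is a disjoint union of parts $\Omega_k$, for certain integers $\beta\leq k\leq q$, with $p^*(\Omega_k)=1/k$. These can be chosen so that every finite limit family has an extension in which each of its members has an attached center of its own part.

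\textbf{Proof.} The parts with $p^*\leq1/k$ are closed under finite unions. Indeed, let $X$ and $Y$ be distinct members in two such parts. Copying $Y$ over $X$ gives a center $U$ with $\langle X,U\rangle=p(X,Y)$. Then~\eqref{e:plotkin} and~\eqref{e:back} give $p(X,Y)\leq1/k$.

If such parts exist, take an increasing sequence of them whose masses tend to the supremum, and let its index grow slowly with $N$. The resulting part $\Omega_{\geq k}$ has maximal mass, and differs from the terms of the sequence by sets of arbitrarily small mass. By~\eqref{e:root}, it still has $p^*\leq1/k$. If no such part exists, let $\Omega_{\geq k}$ be empty. For $k=\lceil\beta\rceil$, we can take the whole code.

Put $\Omega_k=\Omega_{\geq k}\setminus\bigcup_{k'>k}\Omega_{\geq k'}$, and discard the sets of mass zero. By Proposition~III and maximality, every part contained in $\Omega_k$ has $p^*=1/k$.

Call $y\in Z_{-s}\cap\Omega_k$ \textit{$(n,s)$-poor} if fewer than $n$ other codewords of $Z_{-s}\cap\Omega_k$ have agreement above $1/k-1/n$ with it. The limiting probability that $x$ is $(n,s)$-poor decreases in $s$. Suppose that it does not tend to $0$. Then, for a slow depth $\omega$, the $(n,\omega)$-poor codewords form a part of $\Omega_k$, which has $p^*=1/k$. By Proposition~II, with positive probability a codeword of this part has agreement above $1/k-1/n$ with $n$ others in it. This is a contradiction.

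By~\eqref{e:root}, the limiting probability that $Z_t$ contains an $(n,s)$-poor codeword therefore tends to $0$ as $s\to\infty$. Apply $(*)$ and let $n\to\infty$. Any finite limit family then extends so that each of its members in $\Omega_k$ has agreement $1/k$ with infinitely many distinct members in $\Omega_k$. A weak limit point of these is an attached center.~$\blacksquare$

Let $(Y_y)_{y\in E}$ be a finite limit family, with $Y_y$ in $\Omega_{k_y}$. By Propositions~III and~VI, we can attach to $Y_y$ a center $U_y$ that is uniform on a random set $C_y\ni Y_y$ of size $k_y$. For an independent uniform symbol $a$, put
\[
A=\{y:Y_y=a\},\qquad B=\{y:a\in C_y\},\qquad\theta_y=\PP\{y\in B\}=k_y/q.
\]

\textbf{Proposition VII.} The set $A$ has the same law as $B\cap F$, for a random set $F$ independent of $B$. Moreover, $\PP\{y,z\in B\}\geq\theta_y\theta_z$ for all $y,z\in E$.

\textbf{Proof.} Samples of $U_y$ and $U_z$ have agreement $\EE|C_y\cap C_z|/(k_yk_z)$. This is at least $1/q$ by Proposition~I, which gives the second claim.

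Let $y\notin S$ and $S\cup\{y\}\subseteq D\subseteq E$. Say that $(S,D)$ \textit{determines} $y$ if, almost surely, $S\subseteq A$ and $D\subseteq B$ imply $y\in A$. Let $\mathcal B$ consist of $(Y_w)_{w\in S}$ and infinitely many samples of each $U_w$, $w\in D$. If $(S,D)$ does not determine $y$, then no finite subfamily of $\mathcal B$ forces $Y_y$. Since $Y_y\in C_y$, inequality~\eqref{e:key} then shows that $Y_y$ is uniform on $C_y$ given $(Y_w)_{w\in S}$ and $(C_w)_{w\in D}$.

We claim that whether $(S,D)$ determines $y$ does not depend on $D$. Otherwise, there are $D$ and $z$ such that $(S,D\cup\{z\})$ determines $y$ and $(S,D)$ does not. Apply Proposition~II to $\mathcal B$ and $Y_y$, with $\mathcal T$ an infinite sequence of samples of $U_z$. We obtain copies $(Y^l,C^l)$ of $(Y_y,C_z)$ with distinct $Y^l$. Any weak limit point of the $Y^l$ is supported on $C_y$, so it equals $U_y$ by~\eqref{e:plotkin}. Hence, for every $n$, we can successively choose $l_1,\dots,l_n$ with
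\[
p(Y^{l_1},\dots,Y^{l_n})\leq2k_y^{1-n}.
\]
Adjoin a sample $W_j$ of the center that is uniform on $C^{l_j}$, for each $j\leq n$. Consider the family formed by $(Y_w)_{w\in S}$, one sample of each $U_w$ with $w\in D$, and $W_1,\dots,W_n$. If all of its members take the same value, then every $Y^{l_j}$ takes that value too. Together with Proposition~I, this shows that its agreement $p$ satisfies
\[
q^{1-|S|-|D|-n}\leq p\leq2k_y^{1-n}k_z^{-n}.
\]
Since $k_yk_z\geq\beta^2>q$, this fails for large $n$. The claim follows.

Now, build a set $S$ by adding one element $y$ at a time. If $y$ is determined by its predecessors, use the smallest possible $D$. Otherwise, use $D=E$. This gives
\[
\PP\{S\subseteq A\mid a,(C_w)_{w\in E}\}=1\{S\subseteq B\}\,\varphi(S),
\]
where $\varphi(S)$ is the product of $1/k_y$ over the elements that were not determined. We have $\PP\{B=E\}\geq\PP\{A=E\}>0$. Let $F$ be independent of $B$, with the law of $A$ given $B=E$. Then $\PP\{S\subseteq F\}=\varphi(S)$. So $\PP\{S\subseteq B\cap F\}=\PP\{S\subseteq A\}$ for every $S$, and the two laws coincide.~$\blacksquare$

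\subsection{Errors when Exactly $K$ Symbols Are Received}
\textbf{Proposition VIII.} Suppose that $k_y<q$ for all $y\in E$, and let $(1-1/q)^s\leq1/4$. The intersection $Z$ of $s$ independent copies of $A$ satisfies
\[
\EE(|Z|-1)_+\geq\frac{\beta}{8q}\Big(|E|q^{-s}-\frac14\Big).
\]

\textbf{Proof.} By Proposition~VII, we can write $Z=\bigcap_{j\leq s}(B_j\cap F_j)$ with all $2s$ sets independent. Let $j_y$ be the least $j$ with $\theta_y^j\leq1/4$. Then $j_y\leq s$ and
\[
\beta/(4q)\leq\theta_y^{j_y}\leq1/4.
\]
Order $E$ by decreasing $j_y$, breaking ties in a fixed way. Call $y$ a \textit{candidate} if it lies in every $F_j$ and in every $B_j$ with $j>j_y$.

The event that $y$ is the first candidate is independent of $B_1,\dots,B_{j_y}$. These events are disjoint, so
\[
\sum_y\PP\{y\in Z,\mbox{ and there is no other candidate}\}\leq1/4.
\]
Next, condition on $y\in Z$. The $2s$ sets remain independent, each being conditioned to contain $y$. The event that $z$ is the first candidate other than $y$ is independent of $B_1,\dots,B_{j_z}$. On this event, $z\in Z$ with probability at least $\theta_z^{j_z}\geq\beta/(4q)$, by Proposition~VII. Summing over $y$ gives
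\[
\EE\big[|Z|\,1\{|Z|\geq2\}\big]\geq\frac{\beta}{4q}\Big(\EE|Z|-\frac14\Big).
\]
Finally, $\EE|Z|=|E|q^{-s}$, and $|Z|-1\geq|Z|/2$ when $|Z|\geq2$.~$\blacksquare$

\textbf{Proof of Theorem II.} We show that $\lim\epsilon_0\geq\beta/(32q)$. If $\Omega_q$ has mass at least $1/2$, Proposition~V gives $\lim\epsilon_0\geq e^{-1/2}-1/2>1/32$.

Otherwise, fix $s$ as in Proposition~VIII, and put $E=Z_{-s}\setminus\Omega_q$. The next $s$ draws divide $Z_{-s}$ into $q^s$ bins. Let $Z$ be the set of members of $E$ in a uniformly chosen bin. Then
\begin{eqnarray*}
\lim\epsilon_0&\stackrel{(a)}{\geq}&\lim\EE\Big[\frac{q^s(|Z|-1)_+}{L_{-s}}\Big]\\
&\stackrel{(b)}{\geq}&\frac{\beta}{8q}\lim\EE\Big[\frac{|E|-q^s/4}{L_{-s}}\Big]\ \stackrel{(c)}{\geq}\ \frac{\beta}{8q}\Big(\frac12-\frac14\Big).
\end{eqnarray*}
Here, $(a)$ holds because only one codeword in each bin is decoded correctly. Step $(b)$ follows from Proposition~VIII, $(*)$ and tightness, since the law of $Z$ depends continuously on the type of $E$. Step $(c)$ uses the bound on the mass of $\Omega_q$ and~\eqref{e:bins}.

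The terms $t<0$ of~\eqref{e:PE} already add up to at least $P_E^{MDS}$. Hence, $P_E\geq P_E^{MDS}+P_K\epsilon_0$, and~\eqref{e:MDS} completes the proof.~$\blacksquare$

\section{Comparison with Codes over Finite Fields}
\label{s:lin}
For a prime power $q$, let $P_E^{lin}$ be the average error probability of the linear code with a uniformly random $K\times N$ generator matrix. The rank estimates below are standard~\cite{Didier,LPC}. The last construction is a randomized form of MacNeish's product~\cite{MacNeish}.

\textbf{Theorem III.}
\begin{enumerate}
\item If $q$ is a prime power and $2\leq\beta\leq q/2$, then $\limsup P_E^{lin}/P_E^{MDS}\leq6$.
\item If $q\geq3$ is a prime power and $q-1<\beta<q$, then $\liminf P_E^{rand}/P_E^{lin}>\max\{1,(q-2)/2\}$.
\item Let $q=q_1q_2$, where $q_1,q_2$ are prime powers, $\beta\geq2$ and $2\beta\leq q_2\leq4\beta$. Then
\[
\limsup\frac{P_E^*}{P_K}\leq\frac4\beta+\frac{10\beta}q,\qquad
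\limsup\frac{P_E^*}{P_E^{MDS}}\leq8+\frac{20\beta^2}q.
\]
\end{enumerate}

\textbf{Proof.} For a linear code, $L_t$ is a power of $q$, so $1-1/L_t\leq(L_t-1)/q$. Over the ensemble, $\EE[L_t-1]\leq q^{-t}$. Thus, $\epsilon_t\leq q^{-t-1}$ and
\[
\limsup\frac{P_E^{lin}}{P_K}\leq\frac1{\beta-1}+\frac1{q-\beta}.
\]
For $2\leq\beta\leq q/2$, this is at most $3/\beta$, and~\eqref{e:MDS} gives the first statement.

For $q-1<\beta<q$, the same bound is at most $\frac{q-1}{(q-2)(q-\beta)}$. The bracket in~\eqref{e:rand} is at least $q^{-t}/2-q^{-2t}/6$ for $t\geq0$, so $\Gamma\geq\frac{q/2-1/4}{q-\beta}$. The ratio of these two bounds exceeds $(q-2)/2$.

To see that the gain also exceeds $1$, compare the ensembles term by term. For $t\geq1$, the bracket is at least $q^{-t-1}$. For $t=0$, the linear ensemble gains at least $1/e-1/3$. For $t=-s<0$, the kernel estimate applied to the transposed matrix gives $\epsilon_{-s}\leq1-q^{-s}+q^{-2s-1}$, whereas the bracket is at least $1-q^{-s}$. The total loss is at most $\sum_{s\geq1}\beta^{-s}q^{-2s-1}\leq1/51<1/e-1/3$. This proves the second statement.

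For the third, encode $(u,v)\in\mathbb F_{q_1}^K\times\mathbb F_{q_2}^K$ as $(uG_1,\,vG_2+\psi(u))$. Here, the matrices $G_1,G_2$ and the vectors $\psi(u)\in\mathbb F_{q_2}^N$ are independent and uniform. On $K+t$ positions, $G_j$ has rank less than $K$ with probability at most $q_j^{-t}/(q_j-1)$. Hence,
\[
\epsilon_0\leq\frac1{q_1-1}+\frac1{q_2-1}.
\]
A message with a different $u$ is consistent with the received symbols with probability $q^{-K-t}$. So $\epsilon_t\leq q_2^{-t}/(q_2-1)+q^{-t}$ for $t\geq1$. Therefore,
\[
\limsup\frac{P_E^*}{P_K}\leq\frac1{\beta-1}+\frac1{q_1-1}+\frac2{q_2-1}+\frac{\beta}{q-\beta}\leq\frac4\beta+\frac{10\beta}q,
\]
and~\eqref{e:MDS} gives the remaining bound.~$\blacksquare$

\textbf{Remark II.} If $q_1$ and $q_2$ in the third statement are coprime, Theorem~II applies as well. The optimal ratio to the MDS bound is then asymptotically $1+\beta^2/q$, up to absolute constant factors.

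Theorems~I and~III together give the following characterization.

\textbf{Corollary I.} Let $q\geq3$ and $q-1<\beta<q$. Then $P_E^*/P_E^{rand}\to1$ \textit{iff} $q$ is not a prime power.

An MDS code is optimal for all erasure probabilities at once~\cite{FOK}. Long codes need not have this property, even asymptotically.

\textbf{Corollary II.} Let $q=32q_1$, where $q_1\geq47$ is prime, and fix $r\in(0,1)$. No sequence of codes with $K/N\to r$ satisfies $P_E/P_E^*\to1$ for all erasure probabilities with $1<\beta<q$.

\textbf{Proof.} Such a sequence would be exponentially optimal at $\beta_0=q-1/2$. By the second statement of Theorem~I, it would have $\liminf P_E/P_K\geq\Gamma\geq1/e$ at $\beta=16$. There, Theorem~III gives $\limsup P_E^*/P_K\leq1/4+5/47<1/e$.~$\blacksquare$

This example also shows that the first statement of Theorem~I cannot be extended to all rates.

\section{Conclusion}
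\label{s:concl}
The optimal error probability of the erasure channel depends on the arithmetic of the alphabet size, although its exponent above the critical rate does not. When $q$ is not a prime power, its exact asymptotics were found for $q-1<\beta<q$, where random codes are optimal. For $\sqrt q<\beta<q$, a loss of order at least $\beta^2/q$ relative to the MDS bound was shown to be unavoidable. The exact optimum over unrestricted codes for $\beta\leq q-1$ is not determined here. The proofs use compactness at fixed $q$, and give no rate of convergence in $N$.

\begin{thebibliography}{99}
\bibitem{FOK} S.~Fashandi, S.~Oveis Gharan, and A.~K. Khandani, ``Optimal coding for the erasure channel with arbitrary alphabet size,'' arXiv:0805.4440, 2008.
\bibitem{Elias} P.~Elias, ``Coding for noisy channels,'' \emph{IRE Convention Record}, part~4, pp.~37--46, 1955.
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~2307--2359, 2010.
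\bibitem{VGV} G.~Vazquez-Vilar, A.~Guill\'en i F\`abregas, and S.~Verd\'u, ``The error probability of generalized perfect codes via the meta-converse,'' arXiv:1805.10025, 2018.
\bibitem{AW} Y.~Altu\u{g} and A.~B. Wagner, ``On exact asymptotics of the error probability in channel coding: symmetric channels,'' arXiv:1908.11419, 2019.
\bibitem{Honda} J.~Honda, ``Comprehensive analysis on exact asymptotics of random coding error probability,'' arXiv:1707.04401, 2017.
\bibitem{Chan} C.~H. Chan, ``Decoding error probability of the random code ensemble over the erasure channel,'' arXiv:2609.04688, 2026.
\bibitem{Didier} F.~Didier, ``A new upper bound on the block error probability after decoding over the erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~4496--4503, 2006.
\bibitem{LPC} G.~Liva, E.~Paolini, and M.~Chiani, ``Bounds on the error probability of block codes over the $q$-ary erasure channel,'' \emph{IEEE Trans. Commun.}, vol.~61, 2013.
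\bibitem{SA} J.~Simonis and A.~Ashikhmin, ``Almost affine codes,'' \emph{Des. Codes Cryptogr.}, vol.~14, pp.~179--197, 1998.
\bibitem{Matus} F.~Mat\'u\v{s}, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol.~203, pp.~169--194, 1999.
\bibitem{CR} H.~H. Crapo and G.-C. Rota, \emph{On the Foundations of Combinatorial Theory: Combinatorial Geometries}. MIT Press, 1970.
\bibitem{GK} J.~Geelen and K.~Kabell, ``Projective geometries in dense matroids,'' \emph{J. Combin. Theory Ser. B}, vol.~99, pp.~1--8, 2009.
\bibitem{GKW} J.~Geelen, J.~P.~S. Kung, and G.~Whittle, ``Growth rates of minor-closed classes of matroids,'' \emph{J. Combin. Theory Ser. B}, vol.~99, pp.~420--427, 2009.
\bibitem{Plotkin} M.~Plotkin, ``Binary codes with specified minimum distance,'' \emph{IRE Trans. Inf. Theory}, vol.~6, pp.~445--450, 1960.
\bibitem{Oxley} J.~G. Oxley, \emph{Matroid Theory}. Oxford University Press, 1992.
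\bibitem{MacNeish} H.~F. MacNeish, ``Euler squares,'' \emph{Ann. of Math.}, vol.~23, pp.~221--227, 1922.
\end{thebibliography}

\end{document}
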